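\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Overshoot Bound in\\ Adaptive Sequential Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilson, Bu and Veeravalli bounded the amount by which the direct estimate overshoots the change in the minimizers of a sequence of learning problems. Their proof compares the learning algorithm with an independent second run. A shorter proof is given here, in which the empirical gradient is compared with its value at the true minimizer. It needs no second run, no stability assumption and no earlier lemma. The original inequality is false as printed, since a square root and constant factors are lost in its derivation. The bound proved here implies the corrected inequality and has one term fewer. Examples show that the corrections are necessary and that each term of the new bound is attained.
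\end{abstract}

\section{Introduction}

A learner faces, at each time $n\ge1$, the risk minimization problem
\[
\min_{\bw\in\X}\Big\{f_n(\bw)\triangleq\E_{\bz_n\sim p_n}[\ell(\bw,\bz_n)]\Big\}.
\]
The distributions $p_n$ are unknown, and the minimizers $\bw_n^*$ satisfy
\[
\rho_n\triangleq\|\bw_n^*-\bw_{n-1}^*\|\le\rho,\qquad n\ge2,
\]
for an unknown $\rho$. From $K_n$ fresh samples the learner computes a point $\bw_n\in\X$ with excess risk
\[
\E[f_n(\bw_n)]-f_n(\bw_n^*)\le\epsilon_n .
\]
In the framework of \cite{WBU,WVN,WV}, the sample sizes are chosen with the help of an estimate $\hat\rho_n$ of $\rho$. An estimate far above $\rho$ wastes samples, so its overshoot has to be controlled.

This is the purpose of Theorem~4 of Wilson, Bu and Veeravalli \cite{WBU}, the theorem proved in that paper (its Theorems 1--3 are quoted from \cite{WVN}). Let the risks be $m$-strongly convex with $M$-Lipschitz gradients, let $\limsup_n\epsilon_n\le\epsilon$, and let $K_n\ge\tilde K$ eventually. The printed conclusion is
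\begin{equation}\label{printed}
\limsup_{n\to\infty}\E[\hat\rho_n]\le\rho+\frac{2M}{m^{3/2}}\,\epsilon+G,
\qquad
G\triangleq\frac{2M}{m}C(\tilde K)+\frac{\sigma}{m\sqrt{\tilde K}} .
\end{equation}
Here $\sigma^2$ bounds the variance of a stochastic gradient, and $C(K)$ bounds the root mean square distance between the outputs of two independent runs on $K$ samples.\footnote{We refer throughout to the arXiv version of \cite{WBU}. Its assumption B.4 writes $M$ for the squared Lipschitz constant and $\sigma^2$ for the variance, whereas its proof treats these quantities as $M^2$ and $\sigma$. We write $M^2$ and $\sigma^2$. Our counterexamples are valid under either convention.}

Inequality \eqref{printed} is false, even for gradient descent on a quadratic (Section~\ref{sec:ex}). In its proof, Jensen's inequality yields $\sqrt{\epsilon_i}$ where $\epsilon_i$ is written, a factor $2$ is lost in averaging over time, and a factor $\sqrt2$ is not carried into the statement. The proof also presupposes that $\nabla f_n(\bw_n^*)=0$. With this condition, the repaired argument gives
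\begin{equation}\label{corrected}
\limsup_{n\to\infty}\E[\hat\rho_n]\le\rho+\frac{4\sqrt2\,M}{m^{3/2}}\sqrt{\epsilon}+2G .
\end{equation}
We prove, in a few lines, a bound that implies \eqref{corrected}, does not involve $C$, and also covers minimizers at which the gradient does not vanish.

\subsection{Related Work}

The direct estimate is due to Wilson and Veeravalli \cite{WV} and was developed by Wilson, Veeravalli and Nedi\'c \cite{WVN}. The obstacle in its analysis is that an empirical gradient is evaluated at a point computed from the same samples. Both papers meet this obstacle with an \emph{independent second run} of the algorithm. The overshoot proof in \cite{WBU}, the only earlier one known to us, does the same. It converts distances into population gradients and back, splits the gradient error into three terms through the second run, and bounds them using the stability constant $C$ and the analysis of \cite{WVN}.

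The device we use instead, \emph{comparison with the gradient at the optimum}, is standard in the analysis of stochastic gradient descent; see Bach and Moulines \cite{BM} and Needell, Srebro and Ward \cite{NSW}. There it serves to avoid a uniform bound on the variance. Our observation is that it also disposes of the reuse of samples in the overshoot problem, because the true minimizer does not depend on the data. The opening triangle inequality and the use of strong convexity are shared with \cite{WBU}.

Other work on \emph{drifting minimizers} includes an estimate of $\rho$ from loss values for active learning \cite{BLV} and tracking guarantees for stochastic gradient methods \cite{CDH}. No result from any of these papers is used below.

\subsection{Paper Outline}

Section~\ref{sec:setup} fixes the assumptions and defines the estimate. Section~\ref{sec:main} contains the theorem and its entire proof. Section~\ref{sec:ext} treats two variants, and Section~\ref{sec:ex} gives the examples.

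\section{Adaptive Sequential Optimization}\label{sec:setup}

\subsection{Assumptions}

The set $\X\subset\mathbb R^d$ is compact and convex and has more than one point. Let $\F_i$ be the $\sigma$-algebra generated by the samples up to time $i$, with $\F_0$ trivial. The sample size $K_i\ge1$ is $\F_{i-1}$-measurable. Given $\F_{i-1}$, the samples $\bz_i(1),\dots,\bz_i(K_i)$ are independent with law $p_i$. Three conditions are imposed for every $i$.

\begin{description}
\item[A.1] The risk $f_i$ is differentiable and $m$-strongly convex on $\X$, with $m>0$.
\item[A.2] The stochastic gradients are unbiased, $\E[\nabla\ell(\bw,\bz_i)]=\nabla f_i(\bw)$, and at the minimizer
\[
\E\|\nabla\ell(\bw_i^*,\bz_i)-\nabla f_i(\bw_i^*)\|^2\le\sigma^2 .
\]
\item[A.3] For $k\le K_i$ and points $\bu,\bv\in\X$, which may depend on the samples,
\[
\E\big[\|\nabla\ell(\bu,\bz_i(k))-\nabla\ell(\bv,\bz_i(k))\|\;\big|\;\F_{i-1}\big]
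\le M\big(\E[\|\bu-\bv\|^2\mid\F_{i-1}]\big)^{1/2}.
\]
\end{description}

\emph{Remarks:} Conditions A.1 and A.2 are contained in the assumptions of \cite{WBU}. Condition A.3 is the Lipschitz assumption B.4 of \cite{WBU} in the form in which its proof applies it, namely at sample-dependent points, to obtain the term $MC_i$. Section~\ref{sec:fixed} shows that the assumption at deterministic points alone would not suffice. By the Cauchy--Schwarz inequality, A.3 holds whenever $\nabla\ell(\cdot,\bz)$ is $L(\bz)$-Lipschitz with $\E[L(\bz_i)^2]\le M^2$. Taking $\bu,\bv$ constant shows that $\nabla f_i$ is $M$-Lipschitz, and hence that $m\le M$.

\subsection{Estimating the Change in the Minimizers}

Write the empirical gradient at time $i$ as
\[
g_i(\bw)\triangleq\frac1{K_i}\sum_{k=1}^{K_i}\nabla\ell(\bw,\bz_i(k)).
\]
The \emph{direct estimate} of $\rho_i$ and its running average are
\[
\tilde\rho_i\triangleq\|\bw_i-\bw_{i-1}\|+\frac{\|g_i(\bw_i)\|+\|g_{i-1}(\bw_{i-1})\|}{m},
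\qquad
\hat\rho_n\triangleq\frac1{n-1}\sum_{i=2}^n\tilde\rho_i .
\]
In \cite{WBU}, $\tilde\rho_i$ is capped at $\operatorname{diam}(\X)$. Capping cannot increase $|\tilde\rho_i-\rho_i|$, so our bounds hold with or without it.

\section{Bound on $\rho$-Estimate Overshoot}\label{sec:main}

The summands of $g_i(\bw_i)$ are dependent, since $\bw_i$ is computed from all of the samples. The summands of $g_i(\bw_i^*)$ are conditionally independent, and a small excess risk forces $\bw_i$ to be close to $\bw_i^*$. This is all that the proof needs.

\begin{thm}\label{main}
Assume A.1--A.3, together with:
\begin{enumerate}
\item $\limsup_{n}\epsilon_n\le\epsilon$;
\item almost surely, $K_n\ge\tilde K$ for all large $n$, where $\tilde K$ is a fixed positive integer.
\end{enumerate}
Let $\gamma\triangleq\limsup_n\|\nabla f_n(\bw_n^*)\|$, which is zero if the minimizers are interior points of $\X$, and let
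\[
\Delta\triangleq2\Big(1+\frac Mm\Big)\sqrt{\frac{2\epsilon}{m}}+\frac{2\sigma}{m\sqrt{\tilde K}}+\frac{2\gamma}{m}.
\]
Then
\[
\limsup_{n\to\infty}\E|\tilde\rho_n-\rho_n|\le\Delta
\qquad\text{and}\qquad
\limsup_{n\to\infty}\E[\hat\rho_n]\le\rho+\Delta .
\]
\end{thm}

\begin{proof}
The triangle inequality gives
\begin{equation}\label{tri}
|\tilde\rho_i-\rho_i|\le Y_i+Y_{i-1},
\qquad
Y_i\triangleq\|\bw_i-\bw_i^*\|+\frac1m\|g_i(\bw_i)\| .
\end{equation}
Strong convexity and the optimality of $\bw_i^*$ give $\E\|\bw_i-\bw_i^*\|^2\le2\epsilon_i/m$. Conditionally on $\F_{i-1}$, the vector $g_i(\bw_i^*)$ is an average of $K_i$ independent terms, so it has mean $\nabla f_i(\bw_i^*)$ and variance at most $\sigma^2/K_i$. By A.3 and Jensen's inequality, therefore,
\begin{align}
\E\|g_i(\bw_i)\|
&\le\E\|g_i(\bw_i)-g_i(\bw_i^*)\|+\E\|g_i(\bw_i^*)\|\nonumber\\
&\le M\sqrt{2\epsilon_i/m}+\sigma\,\E[K_i^{-1/2}]+\|\nabla f_i(\bw_i^*)\| .\label{key}
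\end{align}
Since $\E[K_i^{-1/2}]\le\tilde K^{-1/2}+\mathbb P(K_i<\tilde K)$ and this probability tends to zero, $\limsup_i\E[Y_i]\le\Delta/2$. Now \eqref{tri} gives the first claim. Averaging over $i$ and using $\rho_i\le\rho$ gives the second.
\end{proof}

For $\gamma=0$ the theorem implies \eqref{corrected}, because $1+M/m\le2M/m$ and $\sigma/(m\sqrt{\tilde K})\le G$. It also confirms the conclusion drawn in \cite{WBU}: the overshoot bound tends to zero as $\epsilon\to0$ and $\tilde K\to\infty$. In particular, if $\rho<\operatorname{diam}(\X)$, then $\limsup_n\E[\hat\rho_n]<\operatorname{diam}(\X)$ for small enough $\epsilon$ and large enough $\tilde K$.

\section{Extensions}\label{sec:ext}

\subsection{Windowed Estimates}

When the $\rho_i$ vary, \cite{WBU} also considers
\[
\hat\rho_n^{W}\triangleq\frac1{n-W}\sum_{i=W+1}^n\hat h_W(\tilde\rho_i,\dots,\tilde\rho_{i-W+1}),
\quad\text{where}\quad
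|\hat h_W(\bm p)-\hat h_W(\bm q)|\le\sum_{j=1}^Wb_j|p_j-q_j| .
\]
Let $\bar\rho_n^W$ be the same expression with each $\tilde\rho_j$ replaced by $\rho_j$. Applying the first claim of Theorem~\ref{main} to each argument of $\hat h_W$ and averaging yields
\[
\limsup_{n\to\infty}\E|\hat\rho_n^W-\bar\rho_n^W|\le\Delta\sum_{j=1}^Wb_j .
\]

\subsection{Another Comparison Point}

We used A.3 at the pair $(\bw_i,\bw_i^*)$. The proof in \cite{WBU} uses it at $(\bw_i,\tilde\bw_i)$, where $\tilde\bw_i$ is the output of a second run from $\bw_{i-1}$ on $K_i$ independent new samples. If only that instance is granted, one line of our proof changes and \eqref{corrected} still follows.

\begin{prop}
In Theorem~\ref{main}, let A.3 be assumed only for $(\bu,\bv)=(\bw_i,\tilde\bw_i)$. As in \cite{WBU}, let $\nabla f_i$ be $M$-Lipschitz, let the variance bound hold at every deterministic point, and let $\E[\|\bw_i-\tilde\bw_i\|^2\mid\F_{i-1}]\le C(K_i)^2$, where $C$ is non-increasing. Then the conclusions hold with $\Delta+2MC(\tilde K)/m$ in place of $\Delta$. For $\gamma=0$ they imply \eqref{corrected}.
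\end{prop}

\begin{proof}
Given $\F_{i-1}$, the point $\tilde\bw_i$ has the law of $\bw_i$ and is independent of the samples in $g_i$. Comparing with $\tilde\bw_i$ in \eqref{key} gives
\[
\E\|g_i(\bw_i)\|\le M\,\E[C(K_i)]+\sigma\,\E[K_i^{-1/2}]+\E\|\nabla f_i(\tilde\bw_i)\| .
\]
The last term is at most $M\sqrt{2\epsilon_i/m}+\|\nabla f_i(\bw_i^*)\|$. Thus \eqref{key} holds with the additional term $M\,\E[C(K_i)]$. This is at most $MC(\tilde K)+MC(1)\,\mathbb P(K_i<\tilde K)$, and the proof ends as before.
\end{proof}

\section{Examples}\label{sec:ex}

Unless stated otherwise, $\X=[-3,3]$, $\ell(w,z)=\frac12(w-z)^2$ and $K_n=1$, so that $m=M=1$. In every example the losses are smooth, the gradients are bounded, and the excess risk is bounded on $\X$, so a constant can serve as the algorithm bound $b(d_0,K)$ required in \cite{WBU}.

\subsection{The Square Root}

Let $0<\rho\le1$, and let $z_n=w_n^*=(-1)^n\rho/2$ be deterministic. Starting from $w_0=3\rho/2$, take one gradient step of size $3/2$ at each time:
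\[
w_n=w_{n-1}-\tfrac32(w_{n-1}-z_n).
\]
Each step halves the distance to the current minimizer, and $w_n=3z_n$ by induction. Thus $\epsilon=\rho^2/2$ and $\sigma=C=\gamma=0$, while
\[
\hat\rho_n=3\rho+\rho+\rho=5\rho .
\]
The right side of \eqref{printed} is only $\rho+\rho^2$. The overshoot is $4\sqrt{2\epsilon}=\Delta$, so Theorem~\ref{main} and \eqref{corrected} hold with equality. Letting $\rho\to0$ shows that no change of numerical constants can repair \eqref{printed}.

The first term of $\Delta$ is in fact attained for all $M\ge m$. Take $\ell(w,z)=zw^2/2$, with $z=\pm M$ of mean $m$, and $w_n=(-1)^n\sqrt{2\epsilon/m}$ in a sufficiently long interval centered at zero. Then $\rho=\gamma=0$, A.2 holds with $\sigma=0$, and $\hat\rho_n=2(1+M/m)\sqrt{2\epsilon/m}=\Delta$.

\subsection{The Factor Two}

Let $z_n=\pm1$ with equal probability, and let the algorithm stay at $w_n=w_n^*=0$. Then $\rho=\epsilon=C=\gamma=0$ and $\sigma=G=1$. We have $\hat\rho_n=2=\Delta$, whereas \eqref{printed} gives $1$. Hence $2G$ cannot be replaced by $G$ in \eqref{corrected}.

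\subsection{Boundary Minimizers}

Let $\X=[0,3]$, $z_n=-1$ and $w_n=w_n^*=0$. Then $\rho=\epsilon=\sigma=C=0$ and $\gamma=1$, and again $\hat\rho_n=2=\Delta$. Hence the term in $\gamma$ is needed, and \eqref{corrected} fails without the condition $\nabla f_n(\bw_n^*)=0$.

\subsection{The Lipschitz Condition at Deterministic Points}\label{sec:fixed}

Fix $K_n=K$ and $d=K^4$. Let $\X$ be the unit ball of $\mathbb R^d$, let $z$ be uniform on $\{1,\dots,d\}$, and let $\bm e_z$ be the $z$th coordinate vector. Set
\[
\ell(\bw,z)=\tfrac12\|\bw\|^2+\tfrac12\sqrt d\,\langle\bw,\bm e_z\rangle^2,
\qquad\text{so that}\qquad
f_n(\bw)=\tfrac12(1+d^{-1/2})\|\bw\|^2 .
\]
For deterministic $\bu,\bv$,
\[
\E\|\nabla\ell(\bu,z)-\nabla\ell(\bv,z)\|^2=(2+2d^{-1/2})\|\bu-\bv\|^2\le4\|\bu-\bv\|^2,
\]
and the variance of $\nabla\ell(\bu,z)$ is at most $d\,\E\langle\bu,\bm e_z\rangle^2\le1$. The assumptions of \cite{WBU}, read at deterministic points only, thus hold with $m=1$, $M=4$, $\sigma=1$ and $\rho=\gamma=0$.

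Let the algorithm output $\bw_n=\bm e_{z_n(1)}/K$. We may take $\epsilon=K^{-2}$ and $C(K)=2/K$, so the right sides of \eqref{printed} and \eqref{corrected} are $O(K^{-1/2})$. However, coordinate $z_n(1)$ of $g_n(\bw_n)$ is at least $\sqrt d/K^2=1$. Every $\tilde\rho_n$ is therefore at least $2=\operatorname{diam}(\X)$. Some control at sample-dependent points, such as A.3, is thus needed in any proof of \eqref{corrected}.

\section{Conclusion}

The overshoot bound for the direct estimate follows from the triangle inequality, strong convexity and the variance of a sample mean, once the empirical gradient is compared with its value at the true minimizer. The resulting bound implies the corrected form of the theorem of Wilson, Bu and Veeravalli. It requires no stability of the learning algorithm, and none of its three coefficients can be reduced in general.

\begin{thebibliography}{9}

\bibitem{WBU}
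C.~Wilson, Y.~Bu, and V.~V. Veeravalli, ``Adaptive sequential machine learning,'' arXiv:1904.02773, 2019.

\bibitem{WVN}
C.~Wilson, V.~V. Veeravalli, and A.~Nedi\'c, ``Adaptive sequential stochastic optimization,'' arXiv:1610.01970, 2016.

\bibitem{WV}
C.~Wilson and V.~V. Veeravalli, ``Adaptive sequential optimization with applications to machine learning,'' arXiv:1509.07422, 2015.

\bibitem{BM}
F.~Bach and E.~Moulines, ``Non-asymptotic analysis of stochastic approximation algorithms for machine learning,'' in \emph{Advances in Neural Information Processing Systems}, 2011, pp.~451--459.

\bibitem{NSW}
D.~Needell, N.~Srebro, and R.~Ward, ``Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,'' arXiv:1310.5715, 2013.

\bibitem{BLV}
Y.~Bu, J.~Lu, and V.~V. Veeravalli, ``Active and adaptive sequential learning,'' arXiv:1805.11710, 2018.

\bibitem{CDH}
J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui, ``Stochastic optimization under distributional drift,'' arXiv:2108.07356, 2021.

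\end{thebibliography}

\end{document}
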